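\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Missing}{\mathit{Missing}}
\newcommand{\mk}[1]{\underline{\textbf{#1}}}

\title{\bf Redundant Sudoku Rules Are Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Demoen and Garcia de la Banda showed, with the help of a computer, that many
sets of six of the 27 \texttt{all\_different} constraints of Sudoku are
redundant, and that no larger set is. We give a short proof that needs no
enumeration and no linear algebra. The 27 constraints are the edges of a
multigraph with seven vertices, and a set of them is redundant exactly when it
contains no cycle. The largest redundant sets are therefore the spanning trees.
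The same proof applies to boards with $h\times w$ boxes, for all $h,w\ge 2$.
\end{abstract}

\section{Introduction}

How many rows, columns and boxes of a filled Sudoku grid must be inspected
before one can be sure that it is correct? The question was asked on
\texttt{rec.puzzles} in 2008 (see~\cite{DG}) and again on MathOverflow in
2013~\cite{MO}. Demoen and Garcia de la Banda~\cite{DG} proved that the answer
is 21. The explanation offered here is that $21=27-6$, and that a tree with
seven vertices has six edges.

Viewed as a constraint satisfaction problem, Sudoku has one variable for each of
its 81 cells, a common domain of nine values, and an \emph{all\_different}
constraint on every row, column and box. Following~\cite{DG}, we call these 27
constraints \emph{big}, and we call a set of them \emph{redundant} if it is
entailed by the other big constraints together with the domains. The main result
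of~\cite{DG} classifies the redundant sets of size six and shows that there are
none of size seven. Its proof combines two constructive lemmas, eight
counterexamples, and a Prolog program which checks that these cover all cases.
Je\v{r}\'abek~\cite{MO} later gave a proof by linear algebra that needs no
computer and works for all square boxes. The proof below consists of the
constructive step of~\cite{DG}, the fact that a tree has two leaves, and one
construction of counterexamples.

Section~\ref{terminology} fixes the terminology and Section~\ref{graph}
introduces the graph. Section~\ref{positive} shows that forests are redundant,
and Section~\ref{full} shows that nothing else is, which completes the proof.
Section~\ref{single} uses the same graph to decide when a single big constraint
is entailed. Section~\ref{concl} compares the argument with earlier work. The
Appendix, on which the proof does not depend, counts the symmetry classes by
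hand.

\section{Terminology}\label{terminology}

The rows, columns and boxes are the \emph{regions} of the board. We write them
as $R_1,\dots,R_9$, $C_1,\dots,C_9$ and $B_1,\dots,B_9$, with the boxes in
reading order, and we identify each region with its big constraint. A
\emph{line} is a row or a column. A horizontal \emph{chute} is formed by three
boxes side by side, and a vertical chute by three boxes one above the other.
Each of the six chutes is thus partitioned in two ways: into three boxes, and
into three lines.

A \emph{filling} gives every cell one of the nine values. It \emph{satisfies} a
region if each value occurs there exactly once, and \emph{violates} the region
otherwise. A \emph{solution} is a filling that violates no region. A set $D$ of
regions is redundant when every filling that satisfies all regions outside $D$
is a solution. As in~\cite{DG}, $\Missing(n)$ denotes the models obtained by
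omitting $n$ big constraints, and a model \emph{is Sudoku} if the omitted set is
redundant.

Graphs may have parallel edges, and two parallel edges form a cycle. We treat
cycles and forests as sets of edges. We use two elementary facts. A nonempty
forest has at least two leaves, that is, vertices on exactly one of its edges.
In a connected graph with $k$ vertices, every forest extends to a spanning tree,
which has $k-1$ edges.

\section{A Graph Whose Edges Are the Big Constraints}\label{graph}

A box belongs to two chutes and a line belongs to one. Let $G$ be the graph
whose vertices are the six chutes and one extra vertex $O$, and whose edges are
the 27 regions:
\begin{itemize}
\item a box joins its two chutes;
\item a line joins its chute to $O$.
\end{itemize}
Figure~\ref{figG} shows $G$. It is connected, and the six edges at a chute are
the three lines and the three boxes of that chute. Two edges are parallel
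exactly when they are lines of the same chute.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,inner sep=1pt,minimum size=7.5mm}]
\node[v] (L) at (0,0) {$O$};
\node[v] (R) at (8.4,0) {$O$};
\foreach \i/\y in {1/1.3,2/0,3/-1.3}{
  \node[v] (H\i) at (2.8,\y) {$H_{\i}$};
  \node[v] (V\i) at (5.6,\y) {$V_{\i}$};
}
\foreach \i in {1,2,3}{
  \foreach \j in {1,2,3}{\draw (H\i) -- (V\j);}
  \foreach \a in {-9,0,9}{
    \draw (L) to[bend left=\a] (H\i);
    \draw (V\i) to[bend left=\a] (R);
  }
}
\node at (1.3,-1.9) {rows};
\node at (4.2,-1.9) {boxes};
\node at (7.1,-1.9) {columns};
\end{tikzpicture}
\caption{The graph $G$, with horizontal chutes $H_i$ and vertical chutes $V_j$.
The single vertex $O$ is drawn twice.}\label{figG}
\end{figure}

\section{One Constructive Lemma}\label{positive}

The following lemma merges the two constructive lemmas of~\cite{DG}, and the
counting argument is theirs.

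\begin{lemma}\label{chute}
A filling that satisfies five of the six regions of a chute also satisfies the
sixth.
\end{lemma}

\begin{proof}
One of the two partitions of the chute consists of three satisfied regions, so
each value occurs three times in the chute. In the other partition, two
satisfied regions take one occurrence each. Exactly one is left for the sixth
region.
\end{proof}

\begin{corollary}\label{forest}
Every forest of $G$ is redundant.
\end{corollary}

\begin{proof}
Suppose that a filling satisfies every region outside a forest, but is not a
solution. The violated regions then form a nonempty forest. This forest has at
least two leaves, so it has a leaf other than $O$. That leaf is a chute with
exactly one violated region, contrary to Lemma~\ref{chute}.
\end{proof}

For example, choosing one line in each chute gives a star centred at $O$. This
already yields $3^6=729$ redundant sets of six constraints.

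\section{Classifying $\Missing(n)$ for Every $n$}\label{full}

For the converse we start from a solution and exchange two values in a few
cells, as in the negative lemmas of~\cite{DG}. We first need a supply of
solutions.

Take the nine values to be the pairs $(p,q)$ of integers modulo 3. Let each
chute number its three lines $0,1,2$ and its three boxes $0,1,2$, in any way at
all. A box thus receives two unrelated numbers, one from each of its chutes. A
chute gives each of its cells the \emph{digit}
\[
(\text{number of the cell's line})+(\text{number of the cell's box}) \pmod 3,
\]
and we fill each cell with the pair
\begin{equation}\label{fill}
(\text{digit from its horizontal chute},\ \text{digit from its vertical chute}).
\end{equation}
The result is always a solution. Two cells in the same box lie in different rows
or in different columns, so one of the two chutes gives them different digits.
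Two cells in the same line but in different boxes get different digits from the
chute of that line.

\subsection{One \emph{Negative} Lemma}

\begin{lemma}\label{cycle}
For every cycle $Z$ of $G$, some filling violates exactly the regions in $Z$.
\end{lemma}

\begin{proof}
If $Z$ consists of two lines of one chute, say two rows, take any solution and
exchange the first entries of these rows. The two cells share a column and a
box, so exactly the two rows become violated.

Otherwise $Z$ contains at most one line of each chute. Travel once around $Z$,
and let each chute on the way choose its numbering so that
\begin{itemize}
\item its line in $Z$, if any, has number 0;
\item the box by which $Z$ enters it, if any, has number 0;
\item the box by which $Z$ leaves it, if any, has number 1.
\end{itemize}
Complete the numberings arbitrarily and form the solution~\eqref{fill}. In each
box of $Z$, \emph{mark} the cell whose row and column both have number 0. This
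cell holds $(1,0)$ if $Z$ runs along the box from its horizontal to its vertical
chute, and $(0,1)$ if $Z$ runs the other way. In every marked cell, replace its
value by the other one of these two.

A region with no marked cell stays satisfied, and a region with exactly one
becomes violated. So the violated boxes are those of $Z$. The only lines with
marked cells are the lines numbered 0 in the chutes on $Z$, and these include
all lines of $Z$. At such a chute, $Z$ uses either line 0 and a box, or two
boxes. In the first case line 0 has exactly one marked cell and is violated. In
the second case line 0 is not in $Z$, and it has two marked cells. As $Z$ enters
by one box and leaves by the other, these cells held $(1,0)$ and $(0,1)$. The
two values have only traded places, so the line stays satisfied.
\end{proof}

Figure~\ref{figZ} illustrates the construction on a cycle of length seven.

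\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|ccc|ccc|ccc|}
\hline
\mk{10}&11&12&22&20&21&01&02&00\\
20&21&22&02&00&01&11&12&10\\
00&01&02&12&10&11&21&22&20\\
\hline
\mk{01}&02&00&\mk{10}&11&12&22&20&21\\
11&12&10&20&21&22&02&00&01\\
21&22&20&00&01&02&12&10&11\\
\hline
22&20&21&\mk{01}&02&00&\mk{10}&11&12\\
02&00&01&11&12&10&20&21&22\\
12&10&11&21&22&20&00&01&02\\
\hline
\end{tabular}
\caption{A solution built for the cycle $R_1,B_1,B_4,B_5,B_8,B_9,C_7$, with
$(p,q)$ written as $pq$. Exchanging $10$ and $01$ in the five marked cells
violates these seven regions and no others.}\label{figZ}
\end{figure}

\subsection{Putting the Two Lemmas Together}

\begin{theorem}\label{main}
A set of big constraints is redundant if and only if it is a forest of $G$. In
particular, a model in $\Missing(6)$ is Sudoku if and only if its omitted
constraints form a spanning tree of $G$, and no model in $\Missing(n)$ with
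$n\ge7$ is Sudoku.
\end{theorem}

\begin{proof}
Forests are redundant by Corollary~\ref{forest}. If $D$ contains a cycle,
Lemma~\ref{cycle} gives a filling that satisfies every region outside $D$ and is
not a solution, so $D$ is not redundant. Since $G$ is connected and has seven
vertices, its largest forests are its spanning trees, which have six edges.
\end{proof}

This completes the proof of the main result of~\cite{DG}. Several further facts
can now be read off from $G$.

First, every redundant set extends to a redundant set of six constraints,
because every forest extends to a spanning tree. Also, every redundant set can
be restored by Lemma~\ref{chute} alone: repeatedly remove the edge at a leaf
other than $O$. This is the completeness of the constructive lemmas observed
in~\cite{DG}.

Second, the minimal non-redundant sets are the cycles. Up to the symmetries of
the board there are eight: one through $O$ of each length from 2 to 7, and two
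that avoid $O$, of lengths 4 and 6. This accounts for the seven negative lemmas
needed in~\cite{DG} for $\Missing(6)$, and the eighth needed for $\Missing(7)$.

Third, we can say how many is ``many''. By Kirchhoff's matrix-tree theorem, the
number of spanning trees of a loopless multigraph is the determinant of its
Laplacian matrix with the row and column of one vertex deleted. Deleting $O$
leaves
$\left(\begin{smallmatrix}6I&-J\\-J&6I\end{smallmatrix}\right)$,
where $J$ is the $3\times3$ all-ones matrix. Its eigenvalues are $3,9,6,6,6,6$.
Hence exactly $3\cdot9\cdot6^4=34{,}992$ of the $296{,}010$ models in
$\Missing(6)$ are Sudoku.

\subsection{Generalizing to Other Box Sizes}

Let $h,w\ge2$, and consider the $hw\times hw$ board with $hw$ values whose boxes
have $h$ rows and $w$ columns. It has $w$ horizontal chutes, each with $h$ lines
and $h$ boxes, and $h$ vertical chutes, each with $w$ lines and $w$ boxes.
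Define its graph as in Section~\ref{graph}.

\begin{theorem}\label{general}
For $h\times w$ boxes with $h,w\ge2$, a set of big constraints is redundant if
and only if it is a forest. Every maximal redundant set has $h+w$ elements.
\end{theorem}

\begin{proof}
The two partitions of a chute still have equally many parts, so the count in
Lemma~\ref{chute} shows that no chute has exactly one violated region.
Corollary~\ref{forest} follows as before. In~\eqref{fill}, take numbers and
digits modulo $h$ in horizontal chutes and modulo $w$ in vertical chutes. The
proof of Lemma~\ref{cycle} prescribes only the numbers 0 and 1, so it is
unchanged. The graph is connected and has $h+w+1$ vertices.
\end{proof}

For $h=w=n$ this gives the bound $2n$, which was suggested in~\cite{DG} and
proved by Je\v{r}\'abek~\cite{MO}.

\section{Entailment of a Single Big Constraint}\label{single}

A model that is not Sudoku may still entail some of its omitted constraints.
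Je\v{r}\'abek's argument determines which ones. This is not needed for
Theorem~\ref{main}, but it also has a short proof in the graph.

\begin{theorem}\label{entail}
For $h\times w$ boxes with $h,w\ge2$, let $D$ be a set of big constraints and
let $e\in D$. The big constraints outside $D$, together with the domains, entail
$e$ if and only if $e$ lies on no cycle contained in $D$.
\end{theorem}

\begin{proof}
If $e$ lies on such a cycle, it is not entailed, by Lemma~\ref{cycle}. Suppose
it lies on none. Fix a value, and a filling that satisfies all regions outside
$D$. For each region $r$, let $f(r)$ be the number of occurrences of the value
in $r$, minus one. Then $f$ vanishes outside $D$.

Direct the rows away from $O$, the boxes from horizontal to vertical chutes, and
the columns towards $O$. At each vertex, the incoming edges and the outgoing
edges partition the same cells into equally many regions; at $O$ these cells are
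the whole board. So $f$ is a flow that is conserved at every vertex, and the net
flow out of any set of vertices is zero. Take the set of vertices reachable from
one end of $e$ along $D\setminus\{e\}$. It excludes the other end, and $e$ is
the only edge of $D$ between this set and its complement. Hence $f(e)=0$. As the
value was arbitrary, $e$ is satisfied.
\end{proof}

\section{Discussion and Conclusion}\label{concl}

The theorem that six is maximal, the counting in a chute, and the idea of
spoiling a solution by exchanging two values are all due to Demoen and Garcia de
la Banda~\cite{DG}. Here the two leaves of a forest do the work of their
exhaustive program, and Lemma~\ref{cycle} replaces their eight negative lemmas
and the solved grids that support them.

The closest earlier proof is Je\v{r}\'abek's, in the MathOverflow
discussion~\cite{MO}, which is summarized here from memory. It draws on a linear
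formulation by Brunault and on ideas of Huynh and Wolske. He shows that
entailment coincides with linear span modulo the relations given by the chutes.
For a constraint outside the span, he takes a separating linear functional and
reduces it, using an explicit basis, to a matrix indexed by the boxes. He then
decomposes such matrices into alternating paths and cycles of boxes, and turns
one of these into a counterexample. His paths and cycles correspond to the
cycles of $G$ of length at least three, so Lemma~\ref{cycle} is a form of his
last step. For square boxes, Theorems~\ref{general} and~\ref{entail} restate his
result in terms of $G$. Schweer's thesis~\cite{Schweer}, according to its
abstract, gives a further solution through the circuits of a matroid.

What this note contributes is the shorter route. Once the vertex $O$ is added,
lines and boxes are edges alike, and all the obstructions are cycles. The vector
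space, the separating functional and the decomposition are then unnecessary, and
the number six comes from counting vertices. In matroid terms, the minimal
sufficient sets of checks are the complements of spanning trees, so they are the
bases of the cographic matroid of $G$. The solution~\eqref{fill} is a variant of
the standard product construction of Sudoku squares (see, for instance,
\cite[Section~2]{DD}). Letting every chute number its own boxes is what allows
it to fit any cycle directly.

Demoen and Garcia de la Banda also conjecture that at least 648 of the 810
binary inequalities of Sudoku are needed. Our argument concerns whole regions
only, and it does not address that conjecture.

\section*{Appendix: Counting the Models in $\Missing(6)$ up to Symmetry}

As a check against the computation in~\cite{DG}, we count classes under the
spatial symmetries of the board. These are generated by permuting the lines of a
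chute, permuting parallel chutes, and transposing. We leave out the sets that
contain two lines of one chute, none of which is redundant.

Up to permutations of lines, any other set is determined by its image in the
simple graph $K_{1,3,3}$ obtained by merging the parallel edges of $G$. The
remaining symmetries form a group of order 72. By Burnside's lemma, the number
of classes is the average number of sets fixed by an element $g$ of this group.

A set of six edges is fixed by $g$ when it is a union of edge orbits. A spanning
tree, rooted at $O$, is fixed when its parent map commutes with $g$. To specify
such a tree, take one chute from each orbit and choose as its parent a neighbour
whose orbit length divides its own, without creating a loop or a directed cycle
among the orbits. For the identity, the matrix-tree theorem gives
$1\cdot7\cdot4^4=1792$ trees. In the table, exponents are multiplicities, a
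semicolon separates the two directions of chutes (in either order), and the last
three rows exchange the directions.

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lrlrr}
\hline
orbits on chutes & elements & orbits on edges & fixed six-sets & fixed trees\\
\hline
$1^3\,;\,1^3$   & 1  & $1^{15}$        & 5005 & 1792\\
$1\ 2\,;\,1^3$  & 6  & $1^7\ 2^4$      & 277  & 80\\
$1\ 2\,;\,1\ 2$ & 9  & $1^3\ 2^6$      & 65   & 36\\
$3\,;\,1^3$     & 4  & $1^3\ 3^4$      & 10   & 4\\
$3\,;\,1\ 2$    & 12 & $1\ 2\ 3^2\ 6$  & 4    & 2\\
$3\,;\,3$       & 4  & $3^5$           & 10   & 7\\
$2^3$           & 6  & $1^3\ 2^6$      & 65   & 16\\
$2\ 4$          & 18 & $1\ 2\ 4^3$     & 3    & 2\\
$6$             & 12 & $3\ 6^2$        & 2    & 1\\
\hline
sum over the group & 72 & & 7848 & 2808\\
\hline
\end{tabular}
\end{center}

There are thus $2808/72=39$ classes of redundant sets of six constraints. Among
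the sets with at most one line from each chute, there are $7848/72-39=70$
classes that are not redundant. These agree with the numbers 39 and 70 reported
in~\cite{DG}, the second under the restriction just stated.

\end{document}
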